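# Generalization of joint quantile regression by a single induction

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of the uniform generalization bound of Sangnier, Fercoq and d'Alché-Buc for joint quantile regression in vector-valued RKHSs. An arbitrary linear term is added to the gap between true and empirical risks, and the expected supremum is then bounded by one induction on the sample size. This induction replaces the symmetrization lemma, the contraction theorem and the estimate of a Rademacher complexity. The only external result used is the bounded differences inequality. The theorem is obtained under its original assumptions, with the constant $2\sqrt2$ lowered to $2$. The companion bound on the quantile property follows from the same lemma.

## 1 Introduction

Given a sample from a pair $(X,Y)$ with a real output, joint quantile regression estimates several conditional quantiles of $Y$ at once. Sangnier et al. [10] do so by minimizing a sum of pinball losses over a ball of a vector-valued Reproducing Kernel Hilbert Space (RKHS). Their main theorem [10, Theorem 4.1] says that, uniformly on this ball, the true risk exceeds the empirical one by $O(1/\sqrt n)$.

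Such a statement is usually reached in three stages, followed by concentration. One introduces a second sample and random signs, removes the loss by a contraction theorem, and estimates the remaining linear process. The contraction theorem is itself proved by induction over the observations. This paper shows that, with a suitable hypothesis, one induction of that kind does the work of all three stages.

In order of appearance, the contributions are: **i)** a shifted form of the expected deviation, which obeys a one-step recursion; **ii)** a direct proof of the generalization bound, with a smaller constant; **iii)** a derivation of the quantile deviation bound [10, Theorem 4.2] from the same recursion.

## 2 Problem definition

### 2.1 Joint quantile regression

Let $\mathcal X$ be an input space and $\mathcal Y\subset\mathbb R$ a compact set. Let $Z=(X,Y)$ and $Z_i=(X_i,Y_i)$, $i\ge1$, be independent and identically distributed in $\mathcal X\times\mathcal Y$. For levels $\boldsymbol\tau\in(0,1)^p$, the pinball loss of a residual $\boldsymbol r\in\mathbb R^p$ is
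$$\ell_{\boldsymbol\tau}(\boldsymbol r)=\sum_{j=1}^p\max\big(\tau_jr_j,(\tau_j-1)r_j\big).$$
With $\mathbf 1$ the all-ones vector, the true and empirical risks of $h\colon\mathcal X\to\mathbb R^p$ are
$$R(h)=\mathbb E\,\ell_{\boldsymbol\tau}(Y\mathbf 1-h(X)),\qquad \hat R_n(h)=\frac1n\sum_{i=1}^n\ell_{\boldsymbol\tau}(Y_i\mathbf 1-h(X_i)).$$

### 2.2 Uniform generalization

Let $K$ be a kernel with values in the $p\times p$ matrices. Its RKHS is denoted $\mathcal K_K$, with inner product $\langle\cdot\mid\cdot\rangle$ and norm $\|\cdot\|$. For a radius $c\ge0$ and a fixed intercept $\boldsymbol b$, set
$$\mathcal F=\{f\in\mathcal K_K:\|f\|\le c\},\qquad \mathcal H=\{f+\boldsymbol b:f\in\mathcal F\}.$$
The goal is to bound $\sup_{h\in\mathcal H}(R(h)-\hat R_n(h))$ with high probability.

As is implicit in [10], the functions and suprema that appear are taken to be measurable. This is automatic when $\mathcal K_K$ is separable and consists of measurable functions, because every expression maximized below is norm-continuous.

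### 2.3 Related work

The proof in [10] combines the Rademacher bound of Bartlett and Mendelson [2], Maurer's vector contraction inequality [5] and a trace bound on the complexity of $\mathcal F$ (see also [5, Section 4.3]). Its factor $\sqrt2$ comes, through [5], from the optimal constant in Khintchine's inequality, due to Szarek [11].

A lighter proof can be assembled from known tools, since the pinball loss is a sum over coordinates. After symmetrization, one splits the supremum by coordinates as in [6, Section 3.1]. One then applies scalar contraction [4, 8], bounds each linear process and sums the results. This already gives the constant $2$, and it is the simplest earlier route that we know. Contraction followed by a linear estimate remains the standard presentation for scalar predictors [1, Chapter 9].

Our argument borrows two ideas. The first is to merge two suprema and remove an absolute value by exchanging their arguments. It comes from the proof of scalar contraction by Meir and Zhang [8], extended to vectors by Maurer [5]; these are the closest earlier arguments. The second is to carry a function of a running vector through an induction. This is the Burkholder, or Bellman, method; see [9], and [3] for its use in online learning. What we add is a recursion that applies these ideas directly to the gap between the two risks, for all coordinates together. We have not found this form of the proof in the literature.

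## 3 Linear shifts in a vector-valued RKHS

### 3.1 Matrix-valued kernel

Assume throughout that $\operatorname{tr}K(\mathbf x,\mathbf x)\le\kappa$ for all $\mathbf x\in\mathcal X$. Let $(e_j)$ be the canonical basis of $\mathbb R^p$ and put $v_j(\mathbf x)=K(\cdot,\mathbf x)e_j\in\mathcal K_K$. The reproducing property gives
$$f_j(\mathbf x)=\langle v_j(\mathbf x)\mid f\rangle,\qquad \sum_{j=1}^p\|v_j(\mathbf x)\|^2=\operatorname{tr}K(\mathbf x,\mathbf x)\le\kappa.\tag{1}$$
Nothing else about the kernel is needed.

### 3.2 Shifted deviation

Let $J\subset\{1,\dots,p\}$ have $q\ge1$ elements. Consider a loss $L(f,z)\in[0,M]$ such that, for all $f,g\in\mathcal F$ and $z=(\mathbf x,y)$,
$$L(f,z)-L(g,z)\le\sum_{j\in J}|f_j(\mathbf x)-g_j(\mathbf x)|.\tag{2}$$
The generalization bound uses $q=p$, and the quantile deviation bound uses $q=1$. Write $\bar L(f)=\mathbb E\,L(f,Z)$. For $m\ge0$ and $w\in\mathcal K_K$, define
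$$S_m(f)=\sum_{i=1}^m\big(\bar L(f)-L(f,Z_i)\big),\qquad U_m(w)=\mathbb E\sup_{f\in\mathcal F}\big[S_m(f)+\langle w\mid f\rangle\big].$$
The expected uniform deviation is $U_n(0)/n$. The reason for allowing $w\ne0$ is that an observation can be removed at the price of a centered displacement of $w$.

## 4 Theoretical analysis

The first result implies [10, Theorem 4.1], which has the same assumptions and $2\sqrt2\,c$ in place of $2c$.

**Theorem 4.1** (Generalization). *Suppose that $|y|\le a$ on $\mathcal Y$, that $\boldsymbol b\in\mathcal Y^p$ and that $\operatorname{tr}K(\mathbf x,\mathbf x)\le\kappa$ on $\mathcal X$. For every $\delta\in(0,1]$, the following holds with probability at least $1-\delta$:*
$$\forall h\in\mathcal H,\quad R(h)\le\hat R_n(h)+2c\sqrt{\frac{p\kappa}{n}}+(2pa+c\sqrt{p\kappa})\sqrt{\frac{\log(1/\delta)}{2n}}.$$

*Sketch of proof (complete proof in Appendix A.1).* The value $U_{m+1}(w)$ is at most the expected average of $U_m$ over the $2p$ points $w\pm2p\,v_j(X)$. Their mean squared norm is at most $\|w\|^2+4p\kappa$. Induction gives $U_m(w)\le c\sqrt{\|w\|^2+4mp\kappa}$, and bounded differences turn the case $w=0$ into a tail bound. □

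Table 1 lists what each proof requires once its citations are unfolded. Traces of the classical stages remain in the induction step: Jensen's inequality stands for symmetrization, the exchange of two arguments for contraction, and the parallelogram law for the complexity estimate. The saving is that the intermediate processes are never constructed or compared.

Table 1: Ingredients of the three proofs.

| Ingredient | Proof in [10] | Coordinatewise route | This paper |
|---|---|---|---|
| Second sample and exchangeability | yes | yes | no |
| Sharp Khintchine inequality | yes | no | no |
| Induction over the observations | inside contraction | inside contraction | Lemma A.2 |
| Separate estimate of a Rademacher average | yes | yes | no |
| Bounded differences inequality | yes | yes | yes |

Applied to a single coordinate, the same induction recovers [10, Theorem 4.2].

**Theorem 4.2** (Quantile deviation). *Keep the assumptions of Theorem 4.1, and fix $j\in\{1,\dots,p\}$, $\epsilon>0$ and $\delta\in(0,1]$. Let $\Gamma_\epsilon^+(r)$ and $\Gamma_\epsilon^-(r)$ be the projections of $1-r/\epsilon$ and $-r/\epsilon$ onto $[0,1]$. With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*
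$$\frac1n\sum_{i=1}^n\Gamma_\epsilon^-(Y_i-h_j(X_i))-\Delta\le\mathbb P(Y\le h_j(X))\le\frac1n\sum_{i=1}^n\Gamma_\epsilon^+(Y_i-h_j(X_i))+\Delta,$$
*where $\Delta=\frac{2c}{\epsilon}\sqrt{\frac\kappa n}+\sqrt{\frac{\log(2/\delta)}{2n}}$.*

*Sketch of proof (complete proof in Appendix A.2).* After multiplication by $\epsilon$, both ramps give losses satisfying (2) with $J=\{j\}$. □

## 5 Conclusion

Both statistical guarantees of [10] follow from one induction on a linearly shifted deviation, together with bounded differences. The loss enters only through its range and condition (2). The argument therefore also covers bounded losses that couple the quantile levels, provided they are Lipschitz for the $\ell_1$ norm.

## A Detailed proofs

### A.1 Generalization

We first state the one result that is quoted without proof.

**Proposition A.1** (Bounded differences [7]). *Let $D$ be a real measurable function of $n$ independent random variables. Suppose that changing any one argument changes $D$ by at most $d$. Then, for $\delta\in(0,1]$, the inequality $D\le\mathbb ED+d\sqrt{n\log(1/\delta)/2}$ holds with probability at least $1-\delta$.*

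**Lemma A.2** (Shifted deviation). *Under (1) and (2), for all $m\ge0$ and $w\in\mathcal K_K$,*
$$U_m(w)\le c\sqrt{\|w\|^2+4mq\kappa}.$$

*Proof.* For $m=0$, this is the Cauchy–Schwarz inequality. Assume the bound for some $m$ and every $w$. Fix $Z_1,\dots,Z_m$, put $A(f)=S_m(f)+\langle w\mid f\rangle$, and let $Z$ play the role of $Z_{m+1}$. With all suprema taken over $\mathcal F$,
$$\begin{aligned}
2\,\mathbb E_Z\sup_f\big[A(f)+\bar L(f)-L(f,Z)\big]
&\le\sup_f\big[A(f)+2\bar L(f)\big]+\mathbb E_Z\sup_g\big[A(g)-2L(g,Z)\big]\\
&\le\mathbb E_Z\sup_{f,g}\big[A(f)+A(g)+2L(f,Z)-2L(g,Z)\big]\\
&\le\frac1q\sum_{j\in J}\mathbb E_Z\sup_{f,g}\big[A(f)+A(g)+2q\,|f_j(X)-g_j(X)|\big]\\
&=\frac1q\sum_{j\in J}\sum_{s=\pm1}\mathbb E_Z\sup_f\big[A(f)+2qs\,f_j(X)\big].
\end{aligned}$$
The first line splits a supremum. The second moves the expectation in $\bar L(f)=\mathbb E_ZL(f,Z)$ outside the supremum. The third applies (2) and bounds the supremum of an average by the average of the suprema. In the fourth, the absolute value can be dropped because $A(f)+A(g)$ is symmetric in $f$ and $g$, after which the two variables separate.

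Now integrate over $Z_1,\dots,Z_m$, which are independent of $X$. Since $f_j(X)=\langle v_j(X)\mid f\rangle$, we get
$$U_{m+1}(w)\le\mathbb E_X\Big[\frac1{2q}\sum_{j\in J}\sum_{s=\pm1}U_m\big(w+2qs\,v_j(X)\big)\Big].$$
For every $\mathbf x$, the parallelogram law and (1) give
$$\frac1{2q}\sum_{j\in J}\sum_{s=\pm1}\|w+2qs\,v_j(\mathbf x)\|^2=\|w\|^2+4q\sum_{j\in J}\|v_j(\mathbf x)\|^2\le\|w\|^2+4q\kappa.$$
By the induction hypothesis and the concavity of the square root, $U_{m+1}(w)\le c\sqrt{\|w\|^2+4q\kappa+4mq\kappa}$. □

*Proof of Theorem 4.1.* Let $L$ be any loss as in Section 3.2 and put $D=\frac1n\sup_{f\in\mathcal F}S_n(f)$. Lemma A.2 at $w=0$ gives $\mathbb ED\le2c\sqrt{q\kappa/n}$. Changing one observation changes $D$ by at most $M/n$. By Proposition A.1, with probability at least $1-\delta$,
$$\sup_{f\in\mathcal F}\Big[\bar L(f)-\frac1n\sum_{i=1}^nL(f,Z_i)\Big]\le2c\sqrt{\frac{q\kappa}n}+M\sqrt{\frac{\log(1/\delta)}{2n}}.\tag{3}$$

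Take $L(f,z)=\ell_{\boldsymbol\tau}(y\mathbf 1-f(\mathbf x)-\boldsymbol b)$. Each summand of $\ell_{\boldsymbol\tau}$ is non-negative, $1$-Lipschitz and zero at the origin. Hence (2) holds with $J=\{1,\dots,p\}$. Moreover, by (1) and the Cauchy–Schwarz inequality,
$$0\le L(f,z)\le\sum_{j=1}^p\big(|y-b_j|+c\,\|v_j(\mathbf x)\|\big)\le2pa+c\sqrt{p\kappa}.$$
The theorem is (3) with $q=p$ and $M=2pa+c\sqrt{p\kappa}$. □

### A.2 Quantile deviation

*Proof of Theorem 4.2.* Write $r=y-f_j(\mathbf x)-b_j$. The losses $\epsilon\,\Gamma_\epsilon^+(r)$ and $\epsilon\,(1-\Gamma_\epsilon^-(r))$ take values in $[0,\epsilon]$ and satisfy (2) with $J=\{j\}$. Apply (3) to each of them with $q=1$, $M=\epsilon$ and $\delta/2$ in place of $\delta$, then divide by $\epsilon$. By a union bound, with probability at least $1-\delta$, every $h\in\mathcal H$ satisfies
$$\begin{aligned}
\mathbb E\,\Gamma_\epsilon^+(Y-h_j(X))&\le\frac1n\sum_{i=1}^n\Gamma_\epsilon^+(Y_i-h_j(X_i))+\Delta,\\
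\mathbb E\,\Gamma_\epsilon^-(Y-h_j(X))&\ge\frac1n\sum_{i=1}^n\Gamma_\epsilon^-(Y_i-h_j(X_i))-\Delta.
\end{aligned}$$
As in [10], it remains to note that the indicator of $(-\infty,0]$ lies between $\Gamma_\epsilon^-$ and $\Gamma_\epsilon^+$. Thus $\mathbb P(Y\le h_j(X))$ lies between the two expectations. □
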